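# The Optimal Trade-Off Between Coordination and Samples in Markov Games With a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In an $m$-player Markov game, learning a Nash equilibrium takes exponentially many samples in $m$. Polynomially many suffice for a coarse correlated equilibrium (CCE), which lets the players share randomness. This paper determines how the sample complexity depends on the *amount* of shared randomness, given a generative model. Consider games with $S$ states, horizon $H$ and at most $A$ actions per player, and policies that mix at most $K$ product distributions at each state and step. We show that an $\varepsilon$-approximate CCE of this form can be learned from
$$S\cdot\exp\big(\widetilde O(1+m/K)\big)$$
samples, and that $\exp(\widetilde\Omega(m/K))$ samples are necessary for $\varepsilon\le H/200$ and every $K\le cH^2\log A/\varepsilon^2$. Up to logarithmic factors, each additional shared bit per step therefore halves the exponent in the curse of multiple agents. For $\varepsilon\le1/\sqrt{\log(2S)}$ this range of $K$ is sharp: a constant factor beyond it, polynomial time and polynomially many samples suffice. The lower bound extends to history-dependent policies, with coordination measured by Shannon entropy.

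**Keywords:** Markov games, sample complexity, coarse correlated equilibrium, shared randomness, curse of multiple agents

## 1 Introduction

Multi-agent reinforcement learning has two standard targets. In a Nash equilibrium (NE) the players randomize independently. In a coarse correlated equilibrium (CCE) they may follow a common random seed. The known algorithms that avoid exponential dependence on the number $m$ of players in general Markov games all use such a seed (Jin et al., 2021; Song et al., 2021; Daskalakis et al., 2022; Li et al., 2022). Li et al. (2022) single out this coordination as the concession that a CCE makes. Coordination can be measured in bits, so one can ask what each bit is worth.

**Example: the two ends of the scale.** Call a Markov policy *$K$-sparse* if, at each state and step, it is a mixture of at most $K$ product distributions. Executing it takes about $\log_2K$ shared bits per step.

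- *No coordination.* A 1-sparse CCE is an NE. Finding one takes $2^{\Omega(m)}$ queries, even with one step, binary actions and constant accuracy (Babichenko, 2016; Rubinstein, 2016).
- *Ample coordination.* The Q-FTRL algorithm of Li et al. (2022) uses $\widetilde O(H^4S\sum_iA_i/\varepsilon^2)$ samples, where $A_i$ counts the actions of player $i$. Its output has $K=\widetilde O(H^3/\varepsilon^2)$. Carathéodory's theorem also allows $K=O(\sum_iA_i)$ at any accuracy (cf. Papadimitriou and Roughgarden, 2008).

For $m$ binary-action players, accuracy $1/m$ and $K=\sqrt m$, these results leave the sample complexity anywhere between polynomial and $2^m$.

**Key issues and our main contributions.** This leads to the following problem.

> **Question:** *how many samples does it take to learn an equilibrium that uses a prescribed amount of coordination?*

Let $K_\star=H^2\log A/\varepsilon^2$. Up to polynomial factors, and logarithmic factors in the exponent, the answer is
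$$\begin{cases}\exp\big(\widetilde\Theta(1+m/K)\big)\ \text{samples},& K\le cK_\star,\\[2pt] \text{polynomially many samples},&K\ge CK_\star .\end{cases}\tag{1}$$
The first line holds for $\varepsilon\le H/200$ and the second for $\varepsilon\le1/\sqrt{\log(2S)}$. In the example above, the answer is $\exp(\widetilde\Theta(\sqrt m))$. Three ideas underlie (1).

- *Players need not move far.* If every player anticipates her current payoffs, the variance term in the regret bound of Li et al. (2022) effectively changes sign. We use this to keep the total movement of all players at $\widetilde O(m)$ in (capped) KL divergence. Cutting the movement into $K$ pieces gives $K$ components, each found by importance sampling at cost $\exp(\widetilde O(1+m/K))$.
- *A state carries few bits.* Continuation payoffs are $O(H\sqrt{\log S})$-Lipschitz in a variance seminorm, however many players there are. They can therefore be predicted, which lowers the sparsity of Q-FTRL from $H^3/\varepsilon^2$ to $H^2/\varepsilon^2$.
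- *A fixed game can imitate an adversary.* We hide a long chain of random payoff patterns and select among them by a Lipschitz rule. Each product distribution then activates only $O(1)$ patterns for a typical player.

**Other related works.** The closest result is that of Foster et al. (2023), who introduced sparse CCE in Markov games. They prove a $2^{\Omega(m)}$ query lower bound in games whose horizon is polynomial in $m$. Their reduction extracts an NE from a step at which the seed has become predictable, so it concerns seeds of much less than one bit per step. Computational aspects of sparse equilibria are studied by Anagnostides et al. (2023, 2024) and in arXiv:2612.12219. For $H=1$, the self-play dynamics of Soleymani and Piliouras (2026) give $K=O(\sqrt m\log A/\varepsilon)$.

We borrow several techniques. The implicit update is clairvoyant multiplicative weights (Piliouras et al., 2022), and Routine B is a form of optimistic Hedge (Rakhlin and Sridharan, 2013). Slowing down players whose regret is negative comes from Soleymani et al. (2025). Choosing a step size jointly with the step follows Monteiro and Svaiter (2012), and reweighting one batch across a ball follows Carmon et al. (2023). That few players can influence a coarse signal is a theme of Al-Najjar and Smorodinsky (2000).

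In the lower bounds, the hidden chain follows Nemirovski (1994). The selection rule adapts the recursion used for private interior points (Beimel et al., 2013; Bun et al., 2015). The entropy argument follows Neyman and Okada (2000) and Foster et al. (2023). As in Borgs et al. (2008), we rule out punishments by letting a player choose what to bet on.

**Paper organization and notation.** Section 2 sets up the model, and Section 3 gives the algorithms and theorems. Section 4 states the selection rule. Sections 5 and 6 prove the upper and lower bounds, with auxiliary proofs in the appendix.

We write $[n]=\{1,\dots,n\}$, $\Delta(\cdot)$ for the probability simplex, and $\mathsf{Ent}$ for Shannon entropy. Logarithms are natural unless marked. The letters $c,C$, with or without subscripts, denote positive universal constants. A tilde hides powers of $\Lambda:=\log(mAH^2/\varepsilon)$ and of $\log(2S/\delta)$.

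## 2 Background and models

**Markov games.** There are $m\ge2$ players, $S$ states and $H$ steps. Player $i$ has an action set $\mathcal A_i$ of size at most $A$, where $A\ge2$. If the joint action $\boldsymbol a$ is played in state $s$ at step $h$, player $i$ receives $r_{i,h}(s,\boldsymbol a)\in[0,1]$ and the next state is drawn from $P_h(\cdot\mid s,\boldsymbol a)$. We identify $x\in\mathcal X:=\prod_i\Delta(\mathcal A_i)$ with a product distribution.

**Markov policies and equilibria.** A Markov policy $\pi$ gives a distribution $\pi_h(\cdot\mid s)$ over joint actions for each $(s,h)$. It is *$K$-sparse* if each of these is a convex combination of at most $K$ elements of $\mathcal X$. Let $V^\pi_{i,h}(s)$ be player $i$'s expected reward from $(s,h)$ onward. Let $V^{\star,\pi_{-i}}_{i,h}(s)$ be the most she can obtain by acting independently while the others follow $\pi$. We call $\pi$ an *$\varepsilon$-CCE* if
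$$V^{\star,\pi_{-i}}_{i,1}(s)-V^\pi_{i,1}(s)\le\varepsilon\qquad\text{for all }i,s.$$

**Seeded policies.** Let $\mathcal F_h$ denote the history of states, joint actions and reward vectors available when step $h$ begins. A *seeded policy* consists of a discrete random variable $Z$, drawn once, and rules under which the players act independently given $(Z,\mathcal F_h)$. A deviating player may use $\mathcal F_h$ but not $Z$. The definition of $\varepsilon$-CCE is otherwise the same.

A $K$-sparse Markov policy is a seeded policy with
$$\mathsf{Ent}(Z)\le H\log(4K).\tag{2}$$
Indeed, any distribution on $K$ points is a uniform mixture of $K$ two-point distributions (Walker, 1977). A coin of any bias is obtained by reading the binary digit of that bias at a Geometric$(1/2)$ position, which has entropy $\log4$. With a fresh seed of this kind at each step a deviator faces an MDP, so the two definitions of $\varepsilon$-CCE agree.

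**Generative model.** In one *call*, or *sample*, the learner chooses $(s,\boldsymbol a,h)$ and observes all $m$ rewards and an independent draw from $P_h(\cdot\mid s,\boldsymbol a)$. Calls may be adaptive.

## 3 Learning with limited coordination

### 3.1 Algorithm description

As in Q-FTRL, we work backward from $\widehat V_{i,H+1}=0$. At $(s,h)$ we consider the stage game
$$u_i(\boldsymbol a)=r_{i,h}(s,\boldsymbol a)+\big\langle P_h(\cdot\mid s,\boldsymbol a),\widehat V_{i,h+1}\big\rangle,\qquad q_i(x)(b)=\mathbb E_{\boldsymbol a\sim x}\,u_i(b,\boldsymbol a_{-i}).$$
One call gives an unbiased sample of $u_i(\boldsymbol a)$ in $[0,H-h+1]$. A stage routine returns weights $p_k$, products $x^k$, and estimates $\widehat q^{\,k}_i$ of $q_i(x^k)$ with entries in $[0,H-h+1]$. We then set
$$\widehat\pi_h(\cdot\mid s)=\sum_kp_kx^k,\qquad\widehat V_{i,h}(s)=\sum_kp_k\langle x^k_i,\widehat q^{\,k}_i\rangle .$$
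Throughout, $\xi=\varepsilon/(4H)$.

**Routine A: any sparsity $K$.** Replace $K$ by $\min\{K,m\}$, and set
$$W=\frac{\log A}{2\xi},\quad L=\log(mA),\quad J=1+\log_2\Big(1+\frac{H^2}\varepsilon\Big),\quad\rho=\frac{8mLJ}K,$$
$$B=\exp\big(6(\rho+2)+L\log(3H/\xi)\big),\quad M=\big\lceil C(BH/\xi)^2m^2A\Lambda\log(2S/\delta)\big\rceil .$$
Each player starts with a uniform base strategy $y_i$, a temperature $\tau_i=1$ and a counter equal to $0$. Round $k$ is run as long as the remaining weight $\overline w=W-\sum_{l<k}w_l$ is positive.

1. *Sampling.* Let $z_i=(1-\frac1m)y_i+\frac1m\mathsf{Unif}(\mathcal A_i)$, and draw $\boldsymbol a^1,\dots,\boldsymbol a^M\sim z$ independently. For all $j,i,b$, obtain a sample $U^j_{i,b}$ of $u_i(b,\boldsymbol a^j_{-i})$. For $x\in\mathcal X$ define
$$\widehat q_i(x)(b)=\min\Big\{H-h+1,\ \frac1M\sum_{j}\min\Big\{\frac{x(\boldsymbol a^j)}{z(\boldsymbol a^j)},B\Big\}U^j_{i,b}\Big\}.$$

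2. *Policy update.* Let $D(x)=\sum_i\min\{\mathsf{KL}(x_i\|y_i),L\}$. Find $x\in\mathcal X$ and $w\in(0,\overline w]$ such that
$$x_i(b)\propto y_i(b)\,e^{w\widehat q_i(x)(b)/\tau_i}\ \text{ for all }i,\qquad D(x)\le\rho,\qquad D(x)=\rho\ \text{ if }w<\overline w.\tag{3}$$
Set $x^k=x$, $w_k=w$, $p_k=w/W$ and $\widehat q^{\,k}=\widehat q(x)$.

3. *Temperature update.* Each player adds $\mathsf{KL}(x_i\|y_i)$ to her counter and sets $y_i\leftarrow x_i$. If the counter has reached $3\log A$, her current *epoch* ends. She then doubles $\tau_i$, resets the counter to $0$ and resets $y_i$ to uniform.

**Routine B: sparsity above the threshold.** Set
$$\lambda=\min\Big\{\frac\varepsilon{8H},\frac1{16H\sqrt{\log(2S)}}\Big\},\qquad\zeta=\min\Big\{\xi,\frac1{12\sqrt m}\Big\}.$$
Here "estimate" means a fresh sample mean, with enough samples to be accurate to $\zeta$ in every entry. All weights are $p_k=1/K$. Round $k\in[K]$ is as follows.

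1. *Base strategy.* Let $y_i\propto\exp(\lambda\sum_{l<k}\widehat q^{\,l}_i)$. For $\theta=(\theta_i)_i$ with $\theta_i\in[0,H]^{\mathcal A_i}$, define
$$x(\theta)_i\propto y_ie^{\lambda\theta_i},\qquad\Phi(\theta)_i(b)=\mathbb E_{\boldsymbol a\sim x(\theta)}\big\langle P_h(\cdot\mid s,b,\boldsymbol a_{-i}),\widehat V_{i,h+1}\big\rangle.$$

2. *Prediction.* Starting from $\theta=0$, replace $\theta$ by an estimate of $\Phi(\theta)$, a total of $\lceil\log_2(4H\sqrt m)\rceil$ times.

3. *Policy update.* Set $x^k=x(\theta)$, and let $\widehat q^{\,k}$ be an estimate of $q(x^k)$.

### 3.2 Main results

**Theorem 1 (upper bound for every sparsity).** *Let $\varepsilon\in(0,H]$, $\delta\in(0,1)$, and let $K\ge1$ be an integer. With probability at least $1-\delta$, Routine A yields a $K$-sparse Markov $\varepsilon$-CCE. The number of calls is at most*
$$S\log(2S/\delta)\cdot\exp\Big(C\Big(1+\frac mK\Big)\log^2\frac{mAH^2}\varepsilon\Big).$$

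**Theorem 2 (polynomial complexity above the threshold).** *Let $\varepsilon\in(0,H]$, $\delta\in(0,1)$, and let $K$ be an integer with*
$$K\ge\frac{64H^2\log A}{\varepsilon^2}\max\big\{1,\varepsilon\sqrt{\log(2S)}\big\}.$$
*With probability at least $1-\delta$, Routine B yields a $K$-sparse Markov $\varepsilon$-CCE. Its running time and number of calls are polynomial in $K,m,S,A,H,1/\varepsilon$ and $\log(1/\delta)$.*

The next two theorems apply to all algorithms, including centralized and computationally unbounded ones.

**Theorem 3 (lower bound for Markov policies).** *Let $\varepsilon\le H/200$, $1\le K\le c_0H^2\log A/\varepsilon^2$ and $m\ge C_0K\log^7m$. Suppose that an algorithm returns a $K$-sparse Markov $\varepsilon$-CCE with probability at least $1/2$ in every single-state game with parameters $m,A,H$. Then its worst-case number of calls is at least*
$$\exp\Big(\frac{c\,m}{K\log^6m}\Big).\tag{4}$$

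**Theorem 4 (lower bound for all seeded policies).** *Let $A\ge2m$, and let $K$ be a real number with $1\le K\le c_0H^2/\varepsilon^2$ and $m\ge C_0K\log^7m$. The bound (4) also holds for any algorithm that, with probability at least $1/2$ in every such game, returns a seeded $\varepsilon$-CCE with $\mathsf{Ent}(Z)\le H\log K$.*

**Sample complexity.** Theorems 1–3 give (1). Below the threshold, the horizon and the accuracy affect the exponent only through logarithms. At the threshold, a constant factor in $K$ separates $\exp(\widetilde\Theta(m/K_\star))$ samples from polynomially many.

**Shared bits cannot be recycled.** Suppose $A\ge2m$, and consider a budget of $b$ bits per step on average, with $2\le b\le2\log_2(H/\varepsilon)-C$. By (2) and Theorems 1 and 4, the sample complexity is $\exp(\widetilde\Theta(1+m/2^b))$. Reusing the seed, spending it unevenly and threatening punishment do not change this.

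**Independent learning.** Suppose the players use product policies in each of $N$ episodes. The uniform mixture of these policies has $\mathsf{Ent}(Z)\le\log N$. It is an $\varepsilon$-CCE when every player's regret against history-dependent deviations is at most $N\varepsilon$. Take $K=N^{1/H}$, with $m$ and $A$ as in Theorem 4. Regret below $cHN^{1-1/(2H)}$ then requires as many samples as (4).

This exponent of $N$ cannot be raised for learners that may plan with the simulator. For an integer $K\ge CH^2\log A\log(2S)$, listing the $N=K^H$ index sequences of Theorem 2 gives regret $O(H\sqrt{\log A}\,N^{1-1/(2H)})$.

## 4 A stable selection rule

The lower bounds rest on a deterministic fact. Given scores $y_1,\dots,y_T$, we want to choose an index whose score is small, without going more than one place past the last large score. Averaging over thresholds makes such a choice continuous, but can spread it over many indices. The next lemma achieves continuity and small support together.

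**Lemma 1.** *Let $T=2^\ell$, and let $G\ge1+\log_2(\ell+1)$ be an integer. There are maps $\nu_1,\dots,\nu_G$ from $\{y\in\mathbb R^T:y_T=0\}$ to $\Delta([T])$ with the following properties.*

*(a) If $t\in\operatorname{supp}\nu_g(y)$, then $y_t<3$.*

*(b) If $y_t\le1$ for all $t\ge q$, then $\nu_g(y)$ is supported on $[q]$ and is determined by $y_1,\dots,y_{q-1}$.*

*(c) $\sum_g|\operatorname{supp}\nu_g(y)|\le6G$.*

*(d) $\sum_g\|\nu_g(y)-\nu_g(y')\|_1\le40G^2\|y-y'\|_\infty$.*

The proof is in Appendix A.

## 5 Proof of Theorems 1–2

### 5.1 Preliminaries

**Lemma 2.** *Suppose that at every $(s,h)$, and for all $i$, $k$ and $b$,*
$$\|\widehat q^{\,k}_i-q_i(x^k)\|_\infty\le\xi,\qquad\sum_kp_k\big(\widehat q^{\,k}_i(b)-\langle x_i^k,\widehat q^{\,k}_i\rangle\big)\le2\xi.\tag{5}$$
*Then $\widehat\pi$ is an $\varepsilon$-CCE.*

*Proof.* By (5), we have $\sum_kp_k\langle x^k_i,q_i(x^k)\rangle\ge\widehat V_{i,h}(s)-\xi$ and $\max_b\sum_kp_kq_i(x^k)(b)\le\widehat V_{i,h}(s)+3\xi$. Backward induction on the Bellman equations gives
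$$V^{\widehat\pi}_{i,h}\ge\widehat V_{i,h}-(H-h+1)\xi,\qquad V^{\star,\widehat\pi_{-i}}_{i,h}\le\widehat V_{i,h}+3(H-h+1)\xi.$$
At $h=1$ the difference is at most $4H\xi=\varepsilon$. ∎

### 5.2 Proof of Theorem 1

**Step 1: the update (3) has a solution.** Each $y_i$ has full support, so $D$ and $\widehat q$ are continuous on $\mathcal X$. Map $(x,w)\in\mathcal X\times[0,\overline w]$ to $(x',w')$, where $x'_i\propto y_ie^{w\widehat q_i(x)/\tau_i}$ and $w'$ is the projection of $w+\rho-D(x)$ onto $[0,\overline w]$. Brouwer's theorem gives a fixed point.

If $w=0$ there, then $x=y$ and $D(x)=0$, so $w'>0$, a contradiction. Hence $w>0$. The equation $w'=w$ then forces $D(x)\le\rho$, with equality if $w<\overline w$.

**Step 2: bounding the regret.** Take logarithms in (3) and subtract the mean under $x_i$. This gives the identity
$$w\big(\widehat q_i(x)(b)-\langle x_i,\widehat q_i(x)\rangle\big)=\tau_i\Big(\log\frac{x_i(b)}{y_i(b)}-\mathsf{KL}(x_i\|y_i)\Big).\tag{6}$$
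Within an epoch the logarithms telescope to at most $\log A$. So a completed epoch contributes at most $-2\tau_i\log A$ to the sum of the left side of (6). An unfinished epoch contributes at most $\tau_i\log A$.

If player $i$ completes $j$ epochs, the sum over all rounds is at most
$$-2(2^j-1)\log A+2^j\log A\le\log A .$$
Once the weights add up to $W$, dividing by $W$ gives the second condition in (5).

**Step 3: counting the rounds.** The left side of (6) is at least $-wH$. Summing over the completed epochs gives $2(2^j-1)\log A\le WH$, that is, $2^j\le1+H^2/\varepsilon$. Each player therefore has at most $J$ epochs, including the unfinished one.

Before the last round of an epoch, her counter is below $3\log A$. The epoch thus contributes at most $3\log A+L\le4L$ to the sum of $D(x^k)$ over rounds, and this sum is at most $4mLJ=K\rho/2$. Every round that does not exhaust the remaining weight has $D(x^k)=\rho$. Hence the routine stops after at most $\lfloor K/2\rfloor+1\le K$ rounds.

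**Step 4: accuracy and sample size.** The following lemma is proved in Appendix B.1.

**Lemma 3.** *In each round, conditionally on the past, with probability at least $1-\delta/(SHm)$ we have $\|\widehat q_i(x)-q_i(x)\|_\infty\le\xi$ for all $i$ and all $x$ with $D(x)\le\rho$.*

There are at most $SHm$ rounds in total. A union bound gives the first condition in (5), so Lemma 2 applies. The number of calls is at most $SHm\cdot MmA$. Since $J,L,\log H$ and $\log(3H/\xi)$ are all $O(\Lambda)$, we have $\log B=O((1+m/K)\Lambda^2)$. This gives the stated bound. ∎

### 5.3 Proof of Theorem 2

By Hoeffding's inequality, polynomially many calls make all estimates $\zeta$-accurate with probability at least $1-\delta$. We work on this event, where the first condition in (5) holds.

**Step 1: the prediction is accurate.** For $x\in\mathcal X$ define the seminorm $\|\theta\|_x^2=\sum_i\mathsf{Var}_{x_i}(\theta_i)$. The following lemma is proved in Appendix B.2.

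**Lemma 4.** *For all $\theta,\theta'$, we have $\|\cdot\|_{x(\theta)}\le1.04\|\cdot\|_y$ and $\|\Phi(\theta)-\Phi(\theta')\|_y\le\frac12\|\theta-\theta'\|_y$.*

Let $e_t=\|\theta-\Phi(\theta)\|_y$ after $t$ replacements. Each estimation error has seminorm at most $\zeta\sqrt m\le1/12$, so
$$e_{t+1}\le\tfrac1{12}+\tfrac12\big(e_t+\tfrac1{12}\big)=\tfrac12e_t+\tfrac18 .$$
Since $e_0\le H\sqrt m$, the final residual is at most $1/2$.

The vector $\widehat q^{\,k}_i-\theta_i$ is the sum of an estimation error, a reward vector with entries in $[0,1]$, and $\Phi(\theta)_i-\theta_i$. Its standard deviation under $x^k_i$ is at most $\frac1{12}+\frac12+0.52$. Its variance is therefore at most $2$.

**Step 2: bounding the regret.** Fix $i,k$ and drop these indices. Since $x\propto ye^{\lambda\theta}$,
$$\log\mathbb E_ye^{\lambda\widehat q}=\log\mathbb E_xe^{\lambda(\widehat q-\theta)}-\log\mathbb E_xe^{-\lambda\theta}\le\lambda\langle x,\widehat q\rangle+\lambda^2\mathsf{Var}_x(\widehat q-\theta).$$
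For the first term we used $2\lambda H\le1$ and $e^t\le1+t+t^2$ for $|t|\le1$. For the second we used Jensen's inequality.

Summed over $k$, the left side telescopes to at least $\lambda\sum_k\widehat q^{\,k}_i(b)-\log A$ for every $b$. The average regret is thus at most $\log A/(\lambda K)+2\lambda\le2\xi$. Lemma 2 completes the proof. ∎

## 6 Proof of Theorems 3–4

### 6.1 The hard games

Fix $\eta\in(0,1/200]$ and an integer $n\ge1$, to be chosen with $n/\eta^2=\Theta(K)$. Set
$$G=\lceil\log_2m\rceil,\quad d=\lfloor m/G\rfloor,\quad\kappa=\frac\eta G,\quad\ell=\Big\lfloor\frac{m\eta^2}{10^4\,nG^6}\Big\rfloor,\quad T=2^\ell.\tag{7}$$
For large $C_0$, the hypothesis on $m$ ensures $\ell\ge G\ge16$. Lemma 1 applies because $\ell+1\le m/2$. Also $T-2$ is at least (4), so it suffices to rule out algorithms that make at most $T-2$ calls.

**The stage game.** There are $G$ *tables*, each with $d$ *seats*. A *bet* is a triple $(g,j,b)\in[G]\times[d]\times\{\pm1\}^n$. Each action of a player is labeled by a bet, with repetitions allowed. The available bets will be specified separately for each theorem.

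For every *pattern* $t\in[T-1]$, player $i$ and seat $(g,j)$, independently draw $v_t(i,g,j)$ uniformly from the $2n$ signed standard basis vectors of $\mathbb R^n$. Set $v_T\equiv0$. For $a_i=(g,j,b)$, write $g(a_i)=g$ and $v_t(i,a_i)=\langle v_t(i,g,j),b\rangle$. Define
$$Y_{t,g}(\boldsymbol a)=\frac1m\sum_{i:\,g(a_i)=g}v_t(i,a_i),\qquad y_t(\boldsymbol a)=\frac1\kappa\max_gY_{t,g}(\boldsymbol a),$$
and abbreviate $\nu_g(\boldsymbol a)=\nu_g(y(\boldsymbol a))$. Player $i$ has *payoff*
$$f_i(\boldsymbol a)=\mathbb E_{t\sim\nu_{g(a_i)}(\boldsymbol a)}\,v_t(i,a_i)\in[-1,1]$$
and reward $(1+f_i)/2$. In words, each table pays according to patterns on which the crowd is not winning. The Markov game has one state and uses an independent copy of this stage game at each step.

**Two basic facts.** By Lemma 1(a), every joint action satisfies
$$\frac1m\sum_if_i(\boldsymbol a)=\sum_g\mathbb E_{t\sim\nu_g(\boldsymbol a)}Y_{t,g}(\boldsymbol a)\le3\kappa G=3\eta.\tag{8}$$
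If $\boldsymbol a$ and $\boldsymbol a'$ differ in one player's action, then $\|y(\boldsymbol a)-y(\boldsymbol a')\|_\infty\le2/(\kappa m)$. By Lemma 1(d) and (7),
$$\|\nu_g(\boldsymbol a)-\nu_g(\boldsymbol a')\|_1\le\frac{80G^3}{\eta m}\le\eta.\tag{9}$$

**Three lemmas.** Call $\boldsymbol a$ an *exit* if $y_{T-1}(\boldsymbol a)>1$. By Lemma 1(b), the zero pattern $T$ is used only at exits. The next three lemmas are proved in Appendices B.3–B.5.

**Lemma 5 (exits are hard to find).** *An algorithm that makes at most $T-1$ queries to a random stage game queries an exit with probability at most $1/T$.*

**Lemma 6 (a product activates few patterns).** *Fix a stage game and $x\in\mathcal X$. There are sets $\mathcal L_g(x)\subseteq[T-1]$ with $\sum_g|\mathcal L_g(x)|\le6G$ such that, for $\boldsymbol a\sim x$ and $t_g\sim\nu_g(\boldsymbol a)$,*
$$\frac1G\sum_g\mathbb P\big(t_g\notin\mathcal L_g(x)\big)\le\frac1G+\mathbb P(\boldsymbol a\text{ is an exit}).$$

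If the pattern has law $w\in\Delta([T])$, the best bet of player $i$ at seat $(g,j)$ is worth $\|\sum_tw(t)v_t(i,g,j)\|_1$. Let $\Psi(w)$ be the expectation of this norm for fixed $w$. For a set $E$ of $d$ triples $(i,g,j)$, define
$$\Gamma(E)=\max_{w\in\Delta([T])}\Big\{\Psi(w)-\frac1d\sum_{(i,g,j)\in E}\Big\|\sum_tw(t)v_t(i,g,j)\Big\|_1\Big\}.$$
Taking $w$ concentrated on $T$ shows that $\Gamma(E)\ge0$.

**Lemma 7 (predictable patterns can be exploited).**

*(a) $\mathbb E\,\Gamma(E)\le\eta/8$.*

*(b) For every $w$ and every $U\subseteq[T-1]$, we have $w(U)\le\big(3+2\sqrt{|U|/n}\big)\Psi(w)$.*

*(c) If $n=1$, then $\big(\sum_{t<T}w(t)^2\big)^{1/2}\le\sqrt2\,\Psi(w)$.*

### 6.2 Proof of Theorem 3

Take $\eta=\max\{\varepsilon/H,1/(500\sqrt K)\}$ and $n=\lceil500^2K\eta^2\rceil$. Then $500^2K\le n/\eta^2\le2\cdot500^2K$, and $2^n\le A$ if $c_0$ is small. Assign each player $i$ a table $g_i$, so that every table gets at least $d$ players. Her bets are $(g_i,1,b)$ for $b\in\{\pm1\}^n$. Let $E_g$ consist of the triples $(i,g,1)$ for $d$ of the players at table $g$.

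**Step 1: a good event.** Suppose the algorithm makes at most $T-2$ calls and returns $\widehat\pi$. Let $\overline e$ be the average over $h$ of the probability that $\boldsymbol a\sim\widehat\pi_h$ is an exit of the $h$-th stage game.

For each $h$, condition on the other stage games and append one query drawn from $\widehat\pi_h$. Lemma 5 then gives $\mathbb E\overline e\le1/T\le1/(8G)$. Let $\overline\Gamma$ be the average of $\Gamma(E_g)$ over tables and steps. By Lemma 7(a) and Markov's inequality, with probability at least $3/4$,
$$\overline e\le1/G\qquad\text{and}\qquad\overline\Gamma\le\eta.\tag{10}$$
The algorithm succeeds with probability at least $1/2$. We may therefore fix a game and a $K$-sparse $\varepsilon$-CCE $\widehat\pi$ for which (10) holds.

**Step 2: equilibrium forces unpredictable patterns.** Let $w_{g,h}=\mathbb E_{\boldsymbol a\sim\widehat\pi_h}\nu_g(\boldsymbol a)$, and let $\overline\Psi$ be the average of $\Psi(w_{g,h})$ over $(g,h)$. By (9), player $i$ has a fixed bet at step $h$ whose expected payoff is at least $\|\sum_tw_{g_i,h}(t)v_t(i,g_i,1)\|_1-\eta$.

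Since $m/2\le Gd\le m$, these deviations earn at least $\overline\Psi/2-\overline\Gamma-\eta$ on average over players and steps. Following $\widehat\pi$ earns at most $3\eta$ on average, by (8). The equilibrium condition bounds the difference by $2\varepsilon/H\le2\eta$. Hence $\overline\Psi\le14\eta$.

**Step 3: sparsity forces predictable patterns.** Let $U_{g,h}$ be the union of $\mathcal L_g(x)$ over the components $x$ of $\widehat\pi_h$. By Lemma 6 and (10), the average of $w_{g,h}(U_{g,h})$ is at least $1-2/G\ge3/4$. The average of $|U_{g,h}|$ is at most $6K$, so at most a quarter of the pairs $(g,h)$ have $|U_{g,h}|>24K$.

Discard those pairs and apply Lemma 7(b) to the others. This gives
$$\frac12\le\big(3+10\sqrt{K/n}\big)\overline\Psi\le42\eta+140\,\eta\sqrt{K/n}\le0.21+0.28,$$
a contradiction. ∎

### 6.3 Proof of Theorem 4

Take $n=1$ and $\eta=e^{-8}/\sqrt K$, so that $\varepsilon\le\eta H$ if $c_0\le e^{-16}$. Give every player all $2Gd\le A$ bets. Suppose that an algorithm makes at most $T-2$ calls and returns a seeded policy with seed $Z$.

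**Step 1: a deviation for each player.** Fix $i$, and define her deviation by induction on $h$. All probabilities below refer to the play in which she alone deviates.

Let $\boldsymbol a_h^\circ$ be the joint action at step $h$ with her own action replaced by a fixed default. Draw $t_g\sim\nu_g(\boldsymbol a^\circ_h)$ using fresh randomness, and let $w_g$ be the law of $t_g$ given $\mathcal F_h$. She plays the bet $(g,j,b)$ that maximizes $\sum_tw_g(t)\langle v_t(i,g,j),b\rangle$, breaking ties in a fixed way.

Let $E_{i,g}=\{(i,g,j):j\in[d]\}$. A maximum is at least an average, so by (9) her conditional expected payoff is at least
$$\frac1G\sum_g\big(\Psi(w_g)-\Gamma(E_{i,g})\big)-\eta.\tag{11}$$
This holds however the other players react to her earlier actions.

**Step 2: a good event.** The law of $\boldsymbol a_h^\circ$ is determined by the returned policy and the stage games before step $h$. Given the other stage games, it can thus be sampled without further queries to the $h$-th one. By Lemma 5, it is an exit with overall probability at most $1/T$.

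Let $\overline e$ be its exit probability given the game and the policy, averaged over $(i,h)$. Let $\overline\Gamma$ be the average of $\Gamma(E_{i,g})$ over $(i,g,h)$. As before, we may fix a game and a successful output satisfying (10).

Let $\overline\Psi$ be the average of $\mathbb E\Psi(w_g)$ over $(i,g,h)$. By (8), (11) and the equilibrium condition, $\overline\Psi-2\eta\le3\eta+2\eta$. Hence $\overline\Psi\le7\eta$.

**Step 3: each step reveals information about the seed.** Fix $(i,h)$ and condition on $\mathcal F_h$. Given $Z=z$, the joint action $\boldsymbol a^\circ_h$ has a product law. Let $\mathcal L_g(z)$ be the corresponding sets from Lemma 6, and define
$$F(z,t)=\mathbf 1\{t\in\mathcal L_g(z)\}\,\log\frac1{\max\{w_g(t),\eta^2\}}.$$
Under the product of the marginals of $Z$ and $t_g$, the mean of $e^F$ is at most $1+\mathbb E|\mathcal L_g(Z)|$.

Since $\log u\le\sqrt u$, Cauchy–Schwarz and Lemma 7(c) give
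$$\sum_{t<T}w_g(t)\max\Big\{0,\log\frac{w_g(t)}{\eta^2}\Big\}\le\frac1\eta\sum_{t<T}w_g(t)^{3/2}\le\frac{\sqrt2\,\Psi(w_g)}\eta .$$
The data processing and Donsker–Varadhan inequalities now yield
$$I(Z;\boldsymbol a_{-i,h})\ge I(Z;t_g)\ge\mathbb P\big(t_g\in\mathcal L_g(Z)\big)\log\frac1{\eta^2}-\frac{\sqrt2\,\Psi(w_g)}\eta-\log\big(1+\mathbb E|\mathcal L_g(Z)|\big).\tag{12}$$

**Step 4: summing over steps.** The next history $\mathcal F_{h+1}$ is a function of $\mathcal F_h$ and $\boldsymbol a_{-i,h}$. By the chain rule, $\sum_hI(Z;\boldsymbol a_{-i,h}\mid\mathcal F_h)\le\mathsf{Ent}(Z)$ for each $i$.

Average (12) over $g$, histories, $h$ and $i$. Lemma 6, (10) and Jensen's inequality give
$$\frac{\mathsf{Ent}(Z)}H\ge\Big(1-\frac2G\Big)\log\frac1{\eta^2}-7\sqrt2-\log7\ge\log\frac1{\eta^2}-14=\log K+2.$$
The second inequality uses $\log(1/\eta^2)\le\log m\le G$. This contradicts $\mathsf{Ent}(Z)\le H\log K$. ∎

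## 7 Discussion

Nash equilibria and the CCEs produced by no-regret learning are two points on one curve. Along it, the logarithm of the sample complexity is inversely proportional to the number of components, until it collapses near $H^2\log A/\varepsilon^2$.

Several limitations remain. The exponents in Theorems 1 and 3 match only up to logarithmic factors. Routine A is a statistical result, since it solves a fixed-point problem in each round. Routine B is polynomial but does not attain the minimax sample size of Q-FTRL. For $\varepsilon>1/\sqrt{\log(2S)}$, Theorems 2 and 3 locate the collapse only within a factor $O(\varepsilon\sqrt{\log(2S)})$. Finally, Theorem 4 uses $2m$ actions to defeat punishments, and we do not know whether two actions suffice.

## Appendix A. Proof of Lemma 1

**Construction.** First replace every $y_t$ by $\max\{y_t,1\}$. Let $s_t=\max_{j\ge t}y_j$ for $t\in[T]$, and let $s_0=\infty$. Define
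$$\alpha(t)=\max\{0,\ s_t-2,\ 2-s_{t-1}\}\quad(t\in[T]),$$
with $\alpha=\infty$ at all other integers. Since $s_t$ is nonincreasing, the sublevel sets of $\alpha$ are intervals. Also $\alpha(t_0)=0$ at $t_0=\min\{t:s_t\le2\}$, which exists because $s_T=1$.

We repeat this construction on dyadic scales. Let $M_l=\min\{\alpha(t):2^{l-1}\text{ divides }t\}$. This sequence is nondecreasing, with $M_1=0$ and $M_{\ell+2}=\infty$. Define
$$\beta(l)=\max\{0,\ M_l-\tfrac12,\ \tfrac12-M_{l+1}\}\quad(l\in[\ell+1]).$$
It vanishes at the largest $l$ with $M_l\le1/2$. For $\varphi\ge0$, the sets $I(\varphi)=\{l:\beta(l)\le\varphi\}$ are therefore nonempty intervals that grow with $\varphi$.

Let $l(\varphi)$ be the element of $I(\varphi)$ divisible by the highest power of two. It is unique, because between two integers with the same 2-adic valuation lies one with a higher valuation. Each change of $l(\varphi)$ raises the valuation. So there are at most $\log_2(\ell+1)\le G-1$ changes.

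Fix $\varphi\le1/4$ and put $l=l(\varphi)$, so that $M_l\le3/4$ and $M_{l+1}\ge1/4$. The interval $\{\alpha<1/4\}$ contains $t_0$ and no multiple of $2^l$. It thus lies strictly between consecutive multiples $b$ and $b+2^l$. The interval $\{\alpha\le3/4\}$ contains $t_0$ and a multiple of $2^{l-1}$. It therefore contains one of the three points
$$b,\qquad b+2^{l-1},\qquad b+2^l .$$
Let $\mu_\varphi$ be the distribution on these points proportional to $\max\{0,1-\alpha(t)\}$. Its normalizing constant is at least $1/4$. Define $\nu_g$ as the average of $\mu_\varphi$ over $\varphi\in[\frac{g-1}{4G},\frac g{4G})$.

**Properties (a)–(c).** A point $t$ in the support has $\alpha(t)<1$, so $y_t\le s_t<3$. This proves (a).

Under the hypothesis of (b), the initial replacement erases $y_q,\dots,y_T$. For $t>q$ we have $s_{t-1}=1$ and hence $\alpha(t)\ge1$. This proves (b).

The distribution $\mu_\varphi$ depends on $\varphi$ only through $l(\varphi)$. At most $2G-1$ pairs $(g,l(\varphi))$ occur, each contributing at most three points. This proves (c).

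**Property (d).** Let $\gamma=\|y-y'\|_\infty$, and mark the objects built from $y'$ with primes. We may assume $\gamma<1/4$, since the left side of (d) is at most $2G$.

The finite values of $\alpha$, $M$ and $\beta$ move by at most $\gamma$. Hence $I(\varphi-\gamma)\subseteq I'(\varphi)\subseteq I(\varphi+\gamma)$ for $\varphi\ge\gamma$. It follows that $l'(\varphi)=l(\varphi)$ whenever $l(\varphi-\gamma)=l(\varphi+\gamma)$. This covers all $\varphi$ outside a set of measure at most $\gamma+2\gamma(G-1)\le2G\gamma$.

When $l'(\varphi)=l(\varphi)$, the three points also agree, because $\alpha(t_0')\le\gamma<1/4$. Their unnormalized weights differ by at most $\gamma$ each, so $\|\mu_\varphi-\mu'_\varphi\|_1\le24\gamma$. Therefore
$$\sum_g\|\nu_g-\nu_g'\|_1\le4G\int_0^{1/4}\|\mu_\varphi-\mu_\varphi'\|_1\,\mathrm d\varphi\le4G(4G\gamma+6\gamma)\le40G^2\gamma.\qquad∎$$

## Appendix B. Proofs of auxiliary lemmas

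### B.1 Proof of Lemma 3

Fix $x$ with $D(x)\le\rho$. Let $\omega_i=x_i/z_i$ and $\omega(\boldsymbol a)=\prod_i\omega_i(a_i)$. The definition of $z$ gives $\omega_i\le mA=e^L$ and
$$\mathsf{KL}(x_i\|z_i)\le\min\{\mathsf{KL}(x_i\|y_i)+2/m,\ L\}.$$
Hence $\sum_i\mathsf{KL}(x_i\|z_i)\le\rho+2$.

Put $\gamma=1/L\le1$. For $t\in[0,e^L]$,
$$t^{1+\gamma}-1-(1+\gamma)(t-1)\le2e\gamma\,(t\log t-t+1).$$
Indeed, both sides vanish to first order at $t=1$, and their second derivatives satisfy $(1+\gamma)\gamma t^{\gamma-1}\le2e\gamma/t$.

Taking $t=\omega_i$ and averaging under $z_i$ gives $\mathbb E_{x_i}\omega_i^\gamma\le1+6\gamma\,\mathsf{KL}(x_i\|z_i)$. By independence and Markov's inequality,
$$\mathbb P_x(\omega>B)\le\exp\big(6\gamma(\rho+2)-\gamma\log B\big)=\frac\xi{3H}.$$
So truncating $\omega$ at $B$ biases the sample average in $\widehat q_i(x)(b)$ by at most $\xi/3$.

Both $q_i(x)(b)$ and this sample average are $H(mA)^m$-Lipschitz for the metric $\sum_i\|x_i-x'_i\|_1$. The set $\{D\le\rho\}$ has a net of radius $\xi/(6H(mA)^m)$ whose log-cardinality is $O(m^2A\Lambda)$.

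The summands are independent and lie in $[0,BH]$. By Hoeffding's inequality and the choice of $M$, with the required probability all averages at net points are within $\xi/3$ of their means. Moving to a net point costs another $\xi/3$. The final truncation at $H-h+1$ cannot increase the error. ∎

### B.2 Proof of Lemma 4

The ratio $x(\theta)_i/y_i$ lies in $[e^{-\lambda H},e^{\lambda H}]$, and $\lambda H\le0.076$. Since $\mathsf{Var}(f)=\min_c\mathbb E(f-c)^2$, the seminorms $\|\cdot\|_{x(\theta)}$ and $\|\cdot\|_y$ agree within a factor $e^{\lambda H/2}\le1.04$.

Fix $\theta$, and let $x=x(\theta)$, $\boldsymbol a\sim x$, $s'\sim P_h(\cdot\mid s,\boldsymbol a)$ and $V_i=\widehat V_{i,h+1}$. Consider a direction $\psi$. Constant shifts do not affect $x(\theta)$, so we may assume that each $\psi_j$ has mean zero under $x_j$. Put $R=\sum_j\psi_j(a_j)$, so that $\mathbb ER^2=\|\psi\|_x^2$. The derivative of $\Phi$ along $\psi$ is
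$$\dot\Phi_i(b)=\lambda\,\mathbb E\big[V_i(s')\,(R-\psi_i(a_i))\mid a_i=b\big].$$

Let $\phi_i$ be centered functions with $\|\phi\|_x=1$. By Cauchy–Schwarz,
$$\sum_i\mathbb E\big[\phi_i(a_i)\dot\Phi_i(a_i)\big]\le\lambda\|\psi\|_x\Big(\mathbb E\max_{\bar s}\Big|\sum_i\phi_i(a_i)V_i(\bar s)\Big|^2\Big)^{1/2}+\lambda H\|\psi\|_x .$$
Nemirovski's inequality states that independent centered random vectors $X_i\in\mathbb R^S$ satisfy
$$\mathbb E\Big\|\sum_iX_i\Big\|_\infty^2\le16\log(2S)\sum_i\mathbb E\|X_i\|^2_\infty$$
(see Dümbgen et al., 2010). Apply it to $X_i=\phi_i(a_i)V_i$ and take the supremum over $\phi$. This gives
$$\|\dot\Phi\|_x\le\lambda H\big(4\sqrt{\log(2S)}+1\big)\|\psi\|_x\le\tfrac38\|\psi\|_x .$$
Hence $\|\dot\Phi\|_y\le\frac38(1.04)^2\|\psi\|_y\le\frac12\|\psi\|_y$. Integrating along the segment from $\theta$ to $\theta'$ finishes the proof. ∎

### B.3 Proof of Lemma 5

Consider a modified oracle that answers the $q$-th query $\boldsymbol a^q$ after setting $y_t=0$ for all $t\ge q$. By Lemma 1(b), its answer depends only on $\boldsymbol a^q$ and $v_1,\dots,v_q$. In the modified run, $\boldsymbol a^q$ is therefore independent of $(v_t)_{t\ge q}$.

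Given $\boldsymbol a^q$ and $q\le t<T$, the variable $mY_{t,g}(\boldsymbol a^q)$ is a sum of at most $m$ independent signs. By Hoeffding's inequality, the probability that $y_t(\boldsymbol a^q)>1$ for some $q$ and some $t\ge q$ is at most $T^2Ge^{-\kappa^2m/2}$. This is at most $1/T$, since $\kappa^2m\ge10^4\ell$ by (7).

Outside this event, Lemma 1(b) shows that the modified and true runs coincide. No query is then an exit, because $q\le T-1$. ∎

### B.4 Proof of Lemma 6

Let $\overline y_t=\kappa^{-1}\max_g\mathbb E_xY_{t,g}$ and $\mathcal L_g(x)=\operatorname{supp}\nu_g(\overline y)\setminus\{T\}$. The size bound is Lemma 1(c).

Each $Y_{t,g}(\boldsymbol a)$ is a sum of $m$ independent terms in $[-1/m,1/m]$. The sub-Gaussian maximal inequality and (7) give
$$\mathbb E\|y(\boldsymbol a)-\overline y\|_\infty\le\frac1\kappa\sqrt{\frac{2\log(2TG)}m}\le\frac{2G}\eta\sqrt{\frac\ell m}\le\frac1{50G^2}.$$
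By Lemma 1(d), the expected total variation distance between $\nu_g(\boldsymbol a)$ and $\nu_g(\overline y)$, averaged over $g$, is at most $20G/(50G^2)\le1/G$. This bounds the average probability that $t_g\notin\operatorname{supp}\nu_g(\overline y)$. The remaining case $t_g=T$ requires an exit. ∎

### B.5 Proof of Lemma 7

**(a)** Index $E$ by $e\in[d]$, let $v_t^e[j]$ be the $j$-th coordinate of the corresponding vector, and let $\sigma_e$ be independent signs. Symmetrize, split the $\ell_1$ norm into coordinates, and remove the absolute values by the contraction principle (Ledoux and Talagrand, 1991). This gives
$$\mathbb E\,\Gamma(E)\le\frac2d\sum_{j=1}^n\mathbb E\max_w\sum_e\sigma_e\Big|\sum_tw(t)v_t^e[j]\Big|\le\frac{2n}d\,\mathbb E\max_t\sum_e\sigma_ev_t^e[1].$$
For $0<\gamma\le1$, we have $\mathbb Ee^{\gamma\sigma_ev^e_t[1]}\le1+(\cosh\gamma-1)/n\le e^{\gamma^2/n}$. The expected maximum is therefore at most $(\log T)/\gamma+\gamma d/n$.

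Choose $\gamma=\sqrt{n\log T/d}$, which is at most $1$ by (7). We obtain $\mathbb E\Gamma(E)\le4\sqrt{n\log T/d}\le\eta/8$, using (7) and $d\ge m/(2G)$.

**(b) and (c)** All sums below run over $t<T$ with $w(t)>0$. Let $B_t$ be independent Bernoulli$(1/n)$ variables, and put $R=(\sum_tB_tw(t)^2)^{1/2}$ and $\theta=\mathbb ER$.

Khintchine's inequality states that $\mathbb E|\sum_t\sigma_tc_t|\ge\|c\|_2/\sqrt2$ (Szarek, 1976). Applying it in each coordinate gives $n\theta\le\sqrt2\,\Psi(w)$. For $n=1$ this is (c).

Given $B_t=1$, the mean of $R$ is at most $w(t)+\theta$. By Jensen's inequality,
$$n\theta=\sum_tw(t)^2\,\mathbb E\Big[\frac1R\ \Big|\ B_t=1\Big]\ge\sum_t\frac{w(t)^2}{w(t)+\theta}.$$
Consequently,
$$\sum_{t:\,w(t)>\theta}w(t)\le2n\theta\le3\Psi(w),\qquad\sum_{t:\,w(t)\le\theta}w(t)^2\le2n\theta^2\le\frac{4\Psi(w)^2}n.$$
Split $U$ according to whether $w(t)>\theta$, and apply Cauchy–Schwarz to the second part. This proves (b). ∎
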